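\documentclass[10pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Sol}{{\mathcal R}}
\newcommand{\disp}{|[F]|}
\newcommand{\slope}{|\nabla_p\disp|}
\newcommand{\oslope}{\overline{|\nabla_p\disp|}{}^>}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}\left(#1,#2\right)}
\newcommand{\uhreg}[2]{{\rm u.hreg}(#1,#2)}
\newcommand{\ulsc}[2]{{\rm u.liplsc}(#1,#2)}

\title[A direct proof of an implicit multifunction theorem]
{A direct proof of the implicit multifunction theorem
for uniform hemiregularity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
This note gives a short and self-contained proof of Uderzo's implicit
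multifunction theorem on the uniform hemiregularity of solution
mappings to parameterized inclusions. The hypotheses and the estimate
of the modulus are unchanged. No variational principle, error bound
criterion or auxiliary lemma is invoked. The argument rests on a
single inequality, which defines an inexact proximal sequence and is
used twice: once it is summed, and once it is passed to the limit.
It is also shown that the recursive choice of a sequence, the only
nonelementary step left, cannot be avoided.
\end{abstract}

\maketitle


\section{Introduction}    \label{Sect:1}

When a constrained optimization problem is treated by penalization,
one needs to know how much its constraints must be perturbed for a
given point to become feasible. Hemiregularity, also called
semiregularity (see \cite{CiFaKr19,Krug09}), requires this perturbation
to be at most proportional to the distance of the point from a
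reference feasible one. In \cite{Uder18}, A.~Uderzo introduced a
uniform version of this property and showed that, together with problem
calmness, it yields exact penalty functions. Since feasible regions are
seldom known explicitly, the property has to be detected from the
constraint data. This is achieved, in arbitrary metric spaces, by the
main result of that paper, the implicit multifunction theorem
\cite[Theorem 4.3]{Uder18}.

Results of this type are usually proved in two stages. First, an
abstract existence principle is established by an iteration. Most
often this is Ekeland's variational principle \cite{Ekel74}, as in
\cite{AzeCor04,Ioff00,Uder18}; substitutes are developed in
\cite{IvKaZl24,KhKrTh15}. Then the principle is adapted to the local
hypotheses at hand. A general account of slope conditions for implicit
multifunctions can be found in \cite{CuoKru21}.

The purpose of this note is to prove Uderzo's theorem directly from
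the definitions, by an argument which, taken as a whole, is shorter
than the second stage of the original proof alone. If $f$ measures the
violation of the inclusion, one lets $p_{n+1}$ minimize
$f+\alpha d(\cdot,p_n)$ over the entire parameter space, up to a
summable error fixed in advance. Comparing $p_{n+1}$ with $p_n$ shows
that the sequence converges and stays where the hypotheses hold.
Comparing $p_{n+1}$ with an arbitrary point shows that the limit solves
the inclusion. Summable errors are a classical device for proximal
methods \cite{Rock76}, and proximal steps with metric costs have been
linked to Ekeland's principle by Attouch and Soubeyran (see
\cite{AttSou11}). The closest earlier argument appears to be the proof
of that principle by Khanh, Kruger and Thao
\cite[Theorem 2.13]{KhKrTh15}, which uses the same auxiliary functions
with an adaptive selection rule.

Section \ref{Sect:2} recalls the definitions entering the statement.
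Section \ref{Sect:3} contains the theorem and its proof, followed by a
comparison with the known arguments. Section \ref{Sect:4}, which is not
needed for the proof, shows that the iteration cannot be dispensed with.

The notation is that of \cite{Uder18}. All metrics are denoted by $d$,
and $\ball{p}{r}$ is the closed ball with centre $p$ and radius $r$.
For a set $S$, one puts $\dist{p}{S}=\inf_{q\in S}d(p,q)$, where
$\inf\varnothing=+\infty$, and $\ball{S}{r}=\{p:\ \dist{p}{S}\le r\}$.
The inverse of $\Theta:P\rightrightarrows X$ is given by
$\Theta^{-1}(x)=\{p\in P:\ x\in\Theta(p)\}$. Lower and upper
semicontinuous are abbreviated to l.s.c. and u.s.c. Statements from
\cite{IvKaZl24,KhKrTh15,Uder18} are numbered as in their arXiv versions.


\section{Uniform hemiregularity and slopes}    \label{Sect:2}

In what follows, $P$, $X$ and $Y$ are metric spaces. The first property
below is the conclusion of the theorem, and the other two occur among
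its hypotheses.

\begin{definition}[see \cite{Uder18}]
(i) A mapping $\Theta:P\rightrightarrows X$, with $\bar x\in\Theta(\bar p)$,
is {\it uniformly hemiregular at} $(\bar p,\bar x)$ if, for some
$\kappa,r>0$,
$$
  \dist{\bar p}{\Theta^{-1}(x)}\le\kappa d(x,z),\quad
  \forall z\in\Theta(\bar p)\cap\ball{\bar x}{r},\
  \forall x\in\ball{z}{r}.
$$
The infimum of all such $\kappa$ is denoted by
$\uhreg{\Theta}{(\bar p,\bar x)}$.

(ii) A mapping $\Phi:X\rightrightarrows Y$, with $\omega\in\Phi(\bar x)$,
is {\it uniformly Lipschitz l.s.c. at} $(\bar x,\omega)$ if, for some
$l,\delta>0$,
$$
  \Phi(x)\cap\ball{\omega}{l\,\dist{x}{\Phi^{-1}(\omega)}}\ne\varnothing,
  \quad\forall x\in\ball{\bar x}{\delta}.
$$
The infimum of all such $l$ is denoted by $\ulsc{\Phi}{(\bar x,\omega)}$.

(iii) A mapping $G:P\rightrightarrows Y$ is {\it Hausdorff u.s.c. at}
$p$ if, for each $\eta>0$, the inclusion $G(q)\subseteq\ball{G(p)}{\eta}$
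holds for all $q$ in a neighbourhood of $p$.
\end{definition}

Let $F:P\times X\rightrightarrows Y$ have closed values (a standing
assumption in \cite{Uder18}) and let $\omega\in Y$. The parameterized
inclusion
$$
  \omega\in F(p,x)   \leqno ({\mathcal E}_p)
$$
has the solution mapping and the displacement function
$$
  \Sol(p)=\{x\in X:\ \omega\in F(p,x)\},\qquad
  \disp(p,x)=\dist{\omega}{F(p,x)}.
$$
As the values of $F$ are closed, $x\in\Sol(p)$ iff $\disp(p,x)=0$.

The nondegeneracy condition on $({\mathcal E}_p)$ is expressed through
slopes (see \cite{DeMaTo80,FaHeKrOu10}). The {\it partial strong slope}
$\slope(p,x)$ equals $0$ if $p$ is a local minimizer of $\disp(\cdot,x)$,
and otherwise
$$
  \slope(p,x)=\limsup_{q\to p}\frac{\disp(p,x)-\disp(q,x)}{d(q,p)}.
$$
Given $\bar p\in P$ and $\bar x\in\Sol(\bar p)$, the {\it strict outer
slope} is
\begin{multline*}
  \oslope(\bar p)=\lim_{\delta\to 0^+}\inf\bigl\{\slope(p,x):\
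  p\in\ball{\bar p}{\delta},\ x\in\ball{\bar x}{\delta},\\
  0<\disp(p,x)<\delta\bigr\}.
\end{multline*}


\section{The implicit multifunction theorem and its proof}
\label{Sect:3}

The following statement is \cite[Theorem 4.3]{Uder18}. The value
$\sigma=+\infty$ is allowed, in which case $\lambda/\sigma=0$.

\begin{theorem}[Uderzo]    \label{thm:main}
Let $F:P\times X\rightrightarrows Y$ have closed values, let $\Sol$ be
the solution mapping of $({\mathcal E}_p)$, and let
$\bar x\in\Sol(\bar p)$. Assume that:
\begin{enumerate}

\item[(i)] $P$ is complete;

\item[(ii)] for some $\delta_0>0$ and all $x\in\ball{\bar x}{\delta_0}$,
the mapping $F(\cdot,x)$ is Hausdorff u.s.c. on $\ball{\bar p}{\delta_0}$;

\item[(iii)] $F(\bar p,\cdot)$ is uniformly Lipschitz l.s.c. at
$(\bar x,\omega)$, with modulus
$\lambda=\ulsc{F(\bar p,\cdot)}{(\bar x,\omega)}$;

\item[(iv)] $\sigma=\oslope(\bar p)>0$.

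\end{enumerate}
Then $\Sol$ is uniformly hemiregular at $(\bar p,\bar x)$, and
$$
  \uhreg{\Sol}{(\bar p,\bar x)}\le\frac{\lambda}{\sigma}.
$$
\end{theorem}

\begin{proof}
Fix $\kappa>\lambda$ and $0<\alpha<\sigma$. By the definitions of
$\lambda$ and $\sigma$, there is $\delta\in(0,\delta_0]$ such that, for all
$p\in\ball{\bar p}{\delta}$ and $x\in\ball{\bar x}{\delta}$,
\begin{gather}
  \disp(\bar p,x)\le\kappa\,\dist{x}{\Sol(\bar p)},  \label{in:start}\\
  0<\disp(p,x)<\delta\quad\Longrightarrow\quad\slope(p,x)>\alpha.
  \label{in:slope}
\end{gather}
Take $r\in(0,\delta/2]$ with $\kappa r<\min\{\delta,\alpha\delta\}$.
Let $z\in\Sol(\bar p)\cap\ball{\bar x}{r}$ and $x\in\ball{z}{r}$, and
write $f=\disp(\cdot,x)$. Then $x\in\ball{\bar x}{\delta}$, so
$f(\bar p)\le\kappa d(x,z)\le\kappa r$ by (\ref{in:start}). Take any
$c$ with $f(\bar p)<c<\min\{\delta,\alpha\delta\}$, and positive numbers
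$\epsilon_0,\epsilon_1,\dots$ with sum $c-f(\bar p)$.

Set $p_0=\bar p$. Given $p_n$, the function $f+\alpha d(\cdot,p_n)$ has
a finite infimum, so one can choose $p_{n+1}\in P$ such that
\begin{equation}    \label{in:prox}
  f(p_{n+1})+\alpha d(p_{n+1},p_n)\le f(q)+\alpha d(q,p_n)+\epsilon_n,
  \quad\forall q\in P.
\end{equation}
Putting $q=p_n$ in (\ref{in:prox}) and summing gives
\begin{equation}    \label{in:sum}
  f(p_n)+\alpha\sum_{k<n}d(p_{k+1},p_k)\le c,\quad\forall n\ge 0.
\end{equation}
Hence $(p_n)$ is a Cauchy sequence. By (i) it has a limit $p$, and
$d(p,\bar p)\le c/\alpha<\delta$. By (ii), for each $\eta>0$ and all
large $n$ one has $F(p_n,x)\subseteq\ball{F(p,x)}{\eta}$, whence
$f(p)\le f(p_n)+\eta$ by the triangle inequality. Thus
$f(p)\le\liminf_n f(p_n)\le c<\delta$, and letting $n\to\infty$ in
(\ref{in:prox}) gives
\begin{equation}    \label{in:limit}
  f(p)\le f(q)+\alpha d(q,p),\quad\forall q\in P.
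\end{equation}
So $\slope(p,x)\le\alpha$, and (\ref{in:slope}) forces $f(p)=0$, that is,
$p\in\Sol^{-1}(x)$. Therefore $\dist{\bar p}{\Sol^{-1}(x)}\le c/\alpha$.
As $c$ can be arbitrarily close to $f(\bar p)$,
$$
  \dist{\bar p}{\Sol^{-1}(x)}\le\frac{f(\bar p)}{\alpha}
  \le\frac{\kappa}{\alpha}\,d(x,z).
$$
This is uniform hemiregularity with constant $\kappa/\alpha$. It remains
to let $\kappa\downarrow\lambda$ and $\alpha\uparrow\sigma$.
\end{proof}

Two features account for the brevity of this proof. First, the
minimization in (\ref{in:prox}) is unconstrained: $p_{n+1}$ is not
required to lie in a ball, or even to decrease $f$. The single estimate
(\ref{in:sum}) provides the convergence, the localization in both $p$
and $f(p)$, and the final bound on the distance. Second, the errors are
prescribed, so nothing has to be proved about them in order to reach
(\ref{in:limit}).

The proof in \cite{Uder18} relies on two reformulations of uniform
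hemiregularity (Remark 2.2 and Proposition 2.6 there), on a
semicontinuity lemma taken from an earlier paper (Lemma 4.1), and on
Ekeland's principle, which is applied on a small ball and followed by an
argument by contradiction. Other proofs can be assembled from general
results in the literature. The three most economical routes known to the
author compare with the one above as follows.

\begin{itemize}

\item[(a)] One may quote a slope criterion for local error bounds, such
as those in \cite{AzeCor04,Ioff00}. Such a criterion is essentially the
theorem for a fixed $x$. To prove it, one applies Ekeland's principle on
a closed ball where $f$ is l.s.c., and checks that the resulting point
is interior. The usual proof of the principle, in turn, introduces the
sets
$$
  S(p)=\{q:\ f(q)+\alpha d(q,p)\le f(p)\}
$$
and almost minimizes $f$ over $S(p_n)$. It shows that these sets are
closed and nested and that their diameters tend to zero, and then
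identifies their intersection. Here neither the sets, nor the partial
order behind them, nor the restriction to a ball is needed.

\item[(b)] The ``long orbit or empty value'' principle
\cite[Lemma 2.4 and Theorem 4.2]{IvKaZl24} already dispenses with the
order. To use it, one defines a set-valued mapping of strict descent
steps and verifies a stability property of it along convergent
sequences. Its proof selects steps of length comparable to the greatest
possible, distinguishes finite from infinite orbits, and concludes by
contradiction. A telescoping sum is then needed to exclude long orbits.
Of these steps, the present proof retains only the choice of a sequence
and the telescoping sum.

\item[(c)] In \cite[Theorem 2.13]{KhKrTh15}, Ekeland's principle is
proved by introducing the optimal gains
$$
  a_n=\sup_{q}\,[f(p_n)-f(q)-\alpha d(q,p_n)]
$$
and choosing $p_{n+1}$ so as to gain at least $a_n/2$. This is
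(\ref{in:prox}) with the adaptive error $a_n/2$. One then treats the
case $a_n=0$ apart, proves that $a_{n+1}\le a_n/2$, and concludes
through an induction lemma, after which the principle still has to be
localized as in (a). Prescribing the errors removes the gains, the case
distinction and the decay estimate. Running the iteration on all of
$P$, with semicontinuity used only at the limit, removes the separate
localization.

\end{itemize}

Of course, (\ref{in:limit}) is the nonstrict form of Ekeland's
inequality, and no new variational principle is claimed. The
simplification is that a point satisfying it, in the required location,
is obtained with about as much work as it takes to state and apply the
principle.


\section{Necessity of the iteration}    \label{Sect:4}

One may ask whether the recursive choice of $(p_n)$ could be removed as
well. The question can be made precise in Zermelo--Fraenkel set theory
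without choice (ZF). There, such constructions are expressed by the
{\it principle of dependent choices} (DC): if $\rho$ is a relation on a
nonempty set $A$, and for each $a\in A$ there is $b\in A$ with
$a\mathrel{\rho}b$, then there is an infinite chain
$a_1\mathrel{\rho}a_2\mathrel{\rho}\cdots$. Ekeland's principle is known
to be equivalent to DC (see \cite{Brun87,Turi13}). The next proposition,
modelled on that fact, shows that the same holds for Theorem
\ref{thm:main}, although its slope hypothesis is only local.
Completeness means here that every Cauchy sequence converges.

\begin{proposition}
In {\rm ZF}, Theorem \ref{thm:main} is equivalent to {\rm DC}.
\end{proposition}

\begin{proof}
The proof in Section \ref{Sect:3} uses choice only to obtain $(p_n)$.
For this it suffices to apply DC to the finite sequences that start at
$\bar p$ and obey (\ref{in:prox}), related by extension by one term.

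Conversely, assume Theorem \ref{thm:main} and suppose that $(A,\rho)$
violates DC. Let $P$ consist of all finite words
$p=((a_1,t_1),\dots,(a_n,t_n))$, $n\ge 0$, with $a_i\in A$,
$t_i\in\Q\setminus\{0\}$, and $a_i\mathrel{\rho}a_{i+1}$ for $i<n$. Put
$$
  h(p)=\sum_i t_i,\qquad \ell(p)=\sum_i|t_i|,\qquad
  d(p,q)=\ell(p)+\ell(q)-2\ell(p\wedge q),
$$
where $p\wedge q$ is the longest common prefix of $p$ and $q$. Then $d$
is the path metric of a weighted tree, and $|h(p)-h(q)|\le d(p,q)$.

To see that $P$ is complete, let $(p_k)$ be a Cauchy sequence. Call a
word persistent if it is a prefix of $p_k$ for all large $k$. The empty
word is persistent, and of any two persistent words one extends the
other. Since $\rho$ has no infinite chain, there is a longest persistent
word $u$. For each large $k$ there is $m\ge k$ with $p_k\wedge p_m=u$,
for otherwise an extension of $u$ by one letter would be persistent.
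Hence $d(p_k,u)\le\sup_{m\ge k}d(p_k,p_m)\to 0$.

Now let $X=Y=\R$ and $\bar x=\omega=0$, let $\bar p$ be the empty word,
and set $F(p,x)=\{x-h(p)\}$. Hypothesis (ii) holds because $h$ is
Lipschitz, and (iii) holds because $F(\bar p,x)=\{x\}$. If $x\ne h(p)$,
one can append to $p$ a letter $(a,t)$, where $t$ is an arbitrarily
small rational with the sign of $x-h(p)$. This moves $p$ by $|t|$ and
lowers $|x-h(p)|$ by $|t|$, so (iv) holds with $\sigma\ge 1$. By Theorem
\ref{thm:main}, the set $\Sol^{-1}(x)=h^{-1}(x)$ is nonempty for all
real $x$ near $0$. This is impossible, since $h$ takes only rational
values.
\end{proof}

Thus every proof of Theorem \ref{thm:main} must rely on dependent
choices, either openly or inside a quoted result. The proof in Section
\ref{Sect:3} does so once, and each choice in it requires only the
definition of an infimum.


\end{document}
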